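# Covariate Shift and Polynomial-Time Learners: A Fixed-Point Law in Gaussian Multi-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact analyses of covariate shift usually describe one estimator at a time. They do not say how well the best efficient method can do on a shifted distribution, or whether a method designed for the shift can beat one designed for the training distribution. We study these questions for Gaussian covariates, trace-preserving covariance shifts, and sample sizes proportional to the dimension. The teacher has boundedly many isotropic Gaussian first-layer neurons, followed by a smooth noisy channel. With no hardness conjecture, we prove that along subsequences of dimensions the best error attainable in polynomial time (in real arithmetic) is an explicit function of a possibly random solution of the state evolution equation. The same solution and the same learned features serve every shift and every bounded Lipschitz loss. When there are several solutions, we do not determine which one occurs. It follows that harder shifts are harder for the best efficient learner, and that improving on one solution by any constant, on a single shift, gives an efficient learner that reaches another solution on all shifts.

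## 1 Introduction

Robustness interventions rarely improve accuracy under natural distribution shift beyond what in-distribution accuracy predicts [2, 3]. Experiments cannot tell whether this reflects a limitation of efficient learning or only of the methods tried so far.

Tripuraneni, Adlam and Pennington [1] asked which shifts hurt a model, and by how much. For random feature regression with a linear teacher, they computed the limiting error, introduced a model-independent hardness order on shifts, and related shifted to unshifted error. They left learned features and other losses open.

Learned features bring a new obstacle. The Bayes predictor is believed to be intractable even for some single-neuron teachers [9, 10], so it may not describe any usable method. The relevant benchmark is the optimum over all efficient algorithms. Identifying that optimum unconditionally appears to require complexity lower bounds. We show that one can nevertheless prove the equation it satisfies, and that this equation determines its response to covariate shift.

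### 1.1 Contributions

Under the assumptions of Section 2, and along subsequences of dimensions, we:

1. Prove that the optimal shifted error of polynomial-time learners, or of any class closed under polynomial-time reductions, is given by a solution of one self-consistent equation (Section 2.2);
2. Show that one sequence of learned features is optimal for all shifts and losses, and extend the hardness ordering of [1] to the best efficient learner (Section 2.3);
3. Show that a small gain over a solution, on one shift, can be amplified to a jump to another solution on every shift (Section 2.4).

### 1.2 Related Work

Covariate shift has been analyzed for random features [1, 4], kernels [5], regularized linear predictors [6] and minimum-norm interpolation [7]. These works fix the form of the estimator. Mania and Sra [8] derive linear trends from an assumption of model similarity.

Our equation is the state evolution of approximate message passing (AMP). For isotropic inputs, its solutions describe both AMP and the Bayes error in generalized linear models [9] and committee machines [10]. AMP is optimal among first-order methods [11], and among constant-degree polynomials in rank-one matrix estimation [12]. To our knowledge, it was not known that the optimum over all polynomial-time algorithms must solve this equation, even without shift. Reductions that amplify a weak algorithm into a strong one are known for planted clique [13].

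The proof borrows three ideas. The first is the cavity method [14]. The second is that the best predictor in a rich class behaves like a conditional expectation, as in complexity-theoretic regularity [15] and omniprediction [16]. The third is that the influential directions of a smoothed function can be found by queries [17, 18]. We apply the third idea to the learning algorithm itself, viewed as a function of one row or one column of its data.

## 2 Covariate Shift for Efficient Learners

**Problem setup and notation.** The dimension $d$ and sample size $m$ diverge with $m/d\to\alpha\in(0,\infty)$, while $k$ is fixed. The teacher $W\in\mathbb R^{d\times k}$ has independent standard Gaussian entries. Training samples are generated independently by
$$x_i\sim\mathcal N(0,\Sigma),\qquad z_i=W^\top x_i/\sqrt d,\qquad y_i\sim p(\cdot\mid z_i).$$
Here $p$ is a density with respect to a measure $\nu$ on a fixed Euclidean space. Test samples are generated in the same way with $x\sim\mathcal N(0,\Sigma^*)$.

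A *loss* is a bounded Lipschitz function $\mathcal L(\hat y,y)$, with $\hat y$ in a compact Euclidean set. This includes the 0/1 loss on finitely many classes. The error of a trained predictor $f$ is the random variable
$$\mathrm{Err}_{\Sigma^*}(f)=\mathbb E[\mathcal L(f(x),y)\mid f,W].$$

**Spectral assumptions.** We work in an eigenbasis of $\Sigma=\mathrm{diag}(\lambda_j)$. The overlap coefficients of [1] are $r_j=\Sigma^*_{jj}$.

**Assumption 1.** The eigenvalues of $\Sigma$ and $\Sigma^*$ stay bounded away from $0$ and $\infty$, and $\mathrm{tr}\,\Sigma=\mathrm{tr}\,\Sigma^*=d$. The empirical distribution of $(\lambda_j,r_j)$ converges to a law $\mu$.

A *shift* is any such sequence $\Sigma^*$. It need not commute with $\Sigma$.

**Assumption 2.** The density $p(y\mid z)$ is positive and $C^2$ in $z$. For some constant $B$, the score $s=\nabla_z\log p$ satisfies
$$\mathbb E\big[|s|^4+\|\nabla_z s\|^2\mid z\big]\le B(1+|z|)^B.$$

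For example, $z$ may feed any fixed tanh network, followed by a softmax or by Gaussian label noise.

**Algorithms.** An algorithm receives the $m$ samples. It may also read a bounded number of further training samples from a fixed *reserve*, for validation. The bound may depend on the algorithm but not on $d$.

**Definition 1.** A class $\mathcal C$ of randomized algorithms is *closed* if it contains every procedure made of polynomially many of the following steps:

- calls to finitely many members of $\mathcal C$, and to the predictors they return, on chosen inputs;
- real arithmetic and linear algebra, including eigendecomposition and multiplication by deterministic matrices such as $\Sigma^{1/2}$;
- sampling of Gaussians, and of labels from $\bar p(y)=\mathbb E_{z\sim\mathcal N(0,I)}\,p(y\mid z)$;
- evaluation of fixed Lipschitz functions of boundedly many variables.

Polynomial time means polynomial time in this non-uniform real-arithmetic model, and it is closed. So are the class of all algorithms and the class generated by any one training procedure, such as gradient descent on a given architecture.

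### 2.1 What determines the error on a shift?

Suppose a learner knows part of each pre-activation. For $0\preceq Q\preceq I_k$, take independent $\omega\sim\mathcal N(0,Q)$ and $\omega'\sim\mathcal N(0,I-Q)$. Put $z=\omega+\omega'$ and draw $y\sim p(\cdot\mid z)$. Define
$$\mathcal E(Q)=\mathbb E\min_{\hat y}\mathbb E[\mathcal L(\hat y,y)\mid\omega],\qquad \Psi(Q)=\mathbb E[\bar s\bar s^\top],\quad \bar s=\mathbb E[s(y,z)\mid y,\omega].$$
In the semidefinite order, $\mathcal E$ is nonincreasing and $\Psi$ is nondecreasing. For a $k\times k$ signal-to-noise matrix $R\succeq0$, define
$$Q_{\Sigma^*}(R)=\mathbb E_\mu\big[r\,\lambda R(I+\lambda R)^{-1}\big].$$
The unshifted case $Q_\Sigma$ has $r=\lambda$. The self-consistent equation is
$$R=h(R),\qquad h(R):=\alpha\,\Psi(Q_\Sigma(R)).\tag{1}$$
It involves neither the shift nor the loss. The map $h$ is bounded, monotone and continuous (Lemma 4), so its fixed points form a nonempty compact set $\mathcal F$.

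For linear regression with noise variance $\sigma^2$, we have $\Psi(Q)=1/(\sigma^2+1-Q)$, and (1) is the usual equation for optimally tuned ridge regression. Nonlinear teachers can have several solutions.

**Example 1.** Let $k=1$, $y=\pm1$ and $p(y\mid z)=(1+yg(z))/2$. Take $g\ne0$ odd and smooth, with two bounded derivatives, $|g|\le1/2$ and $\mathbb E[zg(z)]=0$. The Hermite expansion of $g$ starts in degree at least three, so $h(R)=O(R^2)$ near zero. For large $\alpha$ we have $h(1)>1$. Since $h$ is bounded, there are then at least three solutions.

### 2.2 Main Result: The Optimum Is a Fixed Point

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal C$ be closed. Every sequence of dimensions has a subsequence along which there are random matrices $R=R_d\in\mathcal F$, converging in law, such that the following hold for every shift and every loss.*

*(a) Every learner $f$ in $\mathcal C$ satisfies*
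$$\mathrm{Err}_{\Sigma^*}(f)\ge\mathcal E(Q_{\Sigma^*}(R))-o_{\mathbb P}(1).$$

*(b) For every $\varepsilon>0$, some learner $f$ in $\mathcal C$ satisfies*
$$\mathrm{Err}_{\Sigma^*}(f)\le\mathcal E(Q_{\Sigma^*}(R))+\varepsilon$$
*with probability at least $1-\varepsilon$ for all large $d$.*

*(c) There are algorithms in $\mathcal C$ producing subspaces $V_1\subset V_2\subset\cdots$ of $\mathbb R^d$, each of bounded dimension and the same for all shifts and losses, such that the predictor in (b) depends on $x$ only through its projection onto some $V_\ell$.*

Learners in (a) may know $\Sigma^*$ and be designed for it. By (c), this gives them no advantage in learning features. Only a readout of bounded size must be adapted, and it uses no labels from the shifted distribution.

The idea of the proof is that state evolution can be run backward. One column of the data is informative about a row of $W$ only through its correlation with the scores. Querying a good estimator of $W$ on modified columns therefore reveals a good estimator of the scores. Querying that estimator on modified rows reveals a new estimator of $W$. State evolution can also be run forward, so an optimal learner must be stationary in both directions. The proof is in Appendices A–E.

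### 2.3 Hard Shifts and the Relation between Shifted and Unshifted Error

Along the subsequence of Theorem 1, define the optimal error
$$E_{\Sigma^*}=\inf\big\{e:\ \liminf_d\mathbb P(\mathrm{Err}_{\Sigma^*}(f)\le e)>\tfrac12\text{ for some learner }f\in\mathcal C\big\}.$$
Following [1], call $\Sigma_2^*$ *harder* than $\Sigma_1^*$ if $\mathbb E_{\mu_1}[r\mid\lambda]/\mathbb E_{\mu_2}[r\mid\lambda]$ is nondecreasing in $\lambda$.

**Corollary 1.** *In the setting of Theorem 1:*

1. *For each shift and loss, $E_{\Sigma^*}=\mathcal E(Q_{\Sigma^*}(R_0))$ for some deterministic $R_0\in\mathcal F$.*
2. *If $\Sigma_2^*$ is harder than $\Sigma_1^*$, then $E_{\Sigma_2^*}\ge E_{\Sigma_1^*}$.*
3. *If $k=1$, the same $R_0$ serves all shifts and losses. Thus $(E_\Sigma,E_{\Sigma^*})$ lies on the curve*
$$\big\{\big(\mathcal E(Q_\Sigma(\rho)),\ \mathcal E(Q_{\Sigma^*}(\rho))\big):\rho\ge0\big\},$$
*which depends on neither $\alpha$ nor $\mathcal C$.*

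For a single-neuron teacher, more data and more computation therefore move the optimal learner along the same curve. The curve need not be straight.

### 2.4 Small Robustness Gains Imply Large Ones

Corollary 1 shows that the optimal error cannot lie strictly between consecutive fixed-point errors. For $k=1$, slightly more data also removes the unstable solution.

**Corollary 2.** *In the setting of Theorem 1, let $k=1$. Let $R_1<R_2$ be consecutive solutions of (1), and suppose $h(R)\ge R$ on $[R_2,R_3]$. Suppose that for one shift, one loss and constants $c,c'>0$, some learner in $\mathcal C$ has error at most $\mathcal E(Q_{\Sigma^*}(R_1))-c$ with probability at least $c'$.*

*Fix $\delta>0$. Then along a subsequence, for every shift, loss and $\varepsilon>0$, some learner in $\mathcal C$ using $(1+\delta)m$ samples has error at most $\mathcal E(Q_{\Sigma^*}(R_3))+\varepsilon$ with probability at least $c'-\varepsilon$. With $m$ samples, the same holds with $R_2$ in place of $R_3$.*

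In a conjectured hard phase, AMP stops at $R_1$ while the Bayes predictor reaches $R_3$. Any constant improvement on AMP under one shift would then close the whole gap, using an arbitrarily small fraction of extra data.

## 3 Conclusion

For smooth Gaussian multi-index models in the proportional regime, the best efficient learner obeys the same equation as AMP and the Bayes predictor. Its computational power affects its error under trace-preserving shifts only through the solution it reaches.

We have not identified that solution when (1) has several, and the exponent of the running time in Theorem 1(b) may grow as $\varepsilon\to0$. Growing $k$, noiseless labels and non-Gaussian covariates remain open.

## A Optimal Subspaces

Let $A\in\mathbb R^{m\times d}$ have rows $\Sigma^{-1/2}x_i$, and let $S\in\mathbb R^{m\times k}$ have rows $s(y_i,z_i)$. We call $W$ and $S$ the *targets*. Write $\|X\|_d=\|X\|_F/\sqrt d$, and write $P_V$ for the orthogonal projector onto $V$.

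By the law of large numbers, $W^\top W/d$, $W^\top\Sigma W/d$ and $W^\top\Sigma^*W/d$ converge to $I$, and $S^\top S/d\to\alpha\Psi(I)$, all in $L^1$. Squared norms of projections of targets are therefore uniformly integrable.

A *subspace algorithm* is a member of $\mathcal C$ that outputs a subspace of dimension bounded independently of $d$. Sums of subspace algorithms, and their images under deterministic matrices, are subspace algorithms.

**Lemma 2.** *Along a subsequence, each target $X$ has subspace algorithms $V_1\subset V_2\subset\cdots$ such that, with $\hat X_\ell=P_{V_\ell}X$,*
$$\limsup_d\mathbb E\|P_{V_\ell+H}X-\hat X_\ell\|_d^2\le1/\ell\tag{2}$$
*for every subspace algorithm $H$. The algorithm $H$ may share randomness with $V_\ell$.*

*Proof.* Along the current subsequence, let $v=\sup_H\limsup_d\mathbb E\|P_HX\|_d^2$. Choose $V_\ell\supset V_{\ell-1}$ and a further subsequence on which $\mathbb E\|P_{V_\ell}X\|_d^2$ converges to at least $v-1/\ell$. Pythagoras gives (2). Do this for both targets and every $\ell$, and take a diagonal subsequence. ∎

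We usually suppress $\ell$, and auxiliary algorithms may depend on it. We write $Z\approx Z'$ if the difference tends to zero in probability as first $d\to\infty$ and then $\ell\to\infty$. Targets and their estimates are compared in $\|\cdot\|_d$, and all other matrices in Frobenius norm.

Let $N$ be deterministic with $\|N\|\le C$. Since $P_HN=P_HNP_{N^\top H}$, (2) gives
$$\limsup_d\mathbb E\|P_HN(X-\hat X)\|_d^2\le C^2/\ell.\tag{3}$$
Taking $H=V_\ell$ gives
$$\hat X^\top N\hat X/d\approx\hat X^\top NX/d.\tag{4}$$
Also by (3), for subspace algorithms $V'$ and $H$,
$$P_{V'}X\approx\hat X\ \text{ and }\ H\supset NV'\quad\Longrightarrow\quad P_HNX\approx N\hat X.\tag{5}$$

## B Removing a Row or a Column

We treat two cases together. In each, $T$ is a target with $n$ rows, $J$ is an independent uniform index in $[n]$, and $t$ is row $J$ of $T$.

| | Row case | Column case |
|---|---|---|
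| $T,\ n$ | $S,\ m$ | $W,\ d$ |
| Probe | $y=y_J$ and $a=$ row $J$ of $A$ | $a=$ column $J$ of $A$ |
| $\bar U$ | $\Sigma^{1/2}W/\sqrt d$ | $S/\sqrt d$ |
| $\hat U$ | $\Sigma^{1/2}\hat W/\sqrt d$ | $\hat S/\sqrt d$ |

In the column case, omit the probe label $y$ from all formulas. The *reference law* of the probe has $y\sim\bar p$ and $a\sim\mathcal N(0,I)$, independently.

Let $\mathcal G$ be generated by $J$, the data other than the probe, the reserve samples in use, and the randomness of auxiliary procedures. Include $W$ as well, without row $J$ in the column case. The randomness of the actual runs of $V_\ell$ is independent and is not included.

**Lemma 3.** *There are $\mathcal G$-measurable $W^\circ,S^\circ$ with $\|W-W^\circ\|_d+\|S-S^\circ\|_d\to0$ in probability. Define $U$ from them as $\bar U$ is defined from $W,S$. After a change of the joint law by $o(1)$ in total variation, the conditional law given $\mathcal G$ is as follows.*

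- *Row case: $a\sim\mathcal N(0,I)$, $y\sim p(\cdot\mid U^\top a)$ and $t=s(y,U^\top a)$.*
- *Column case: $t\sim\mathcal N(0,I_k)$ and $a\mid t\sim\mathcal N(\sqrt{\lambda_J}\,Ut,I)$.*

*Proof.* The row case is exact. Take $W^\circ=W$, and obtain $S^\circ$ by setting row $J$ to zero.

In the column case, obtain $W^\circ$ by setting row $J$ to zero. Put $u=\sqrt{\lambda_J/d}\;t$ and $z_i^\circ=z_i-ua_i$, and let $S^\circ$ have rows $s(y_i,z_i^\circ)$. Given $W$ and the other columns, the pairs $(a_i,y_i)$ are independent. With $\phi$ the standard normal density, replace their densities as follows:
$$\phi(a)\,p(y\mid z_i^\circ+ua)\quad\longrightarrow\quad p(y\mid z_i^\circ)\,\phi\big(a-u\cdot s(y,z_i^\circ)\big).$$
The square roots of both densities have the expansion
$$\sqrt{\phi(a)\,p(y\mid z_i^\circ)}\,\big(1+\tfrac12\,a\,u\cdot s(y,z_i^\circ)\big).$$
Since $\nabla^2\sqrt p=\sqrt p\,(ss^\top/4+\nabla s/2)$, Assumption 2 bounds the squared $L^2$ norm of each Taylor remainder by $C|u|^4(1+|z_i^\circ|+|u|)^B$. The expected squared Hellinger distance is thus $O(d^{-2})$ per sample and $O(1/d)$ in total. Generating each reserve label from its own $z^\circ$ costs a further $O(1/d)$. The modified law has the stated form.

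Finally, $s(y_i,z_i)-s(y_i,z_i^\circ)\to0$ in probability, because $s$ is continuous in $z$ and the law of $(y_i,z_i)$ converges in total variation. The empirical fourth moments of the rows of $S$ and $S^\circ$ are tight, by Assumption 2 applied to the original and modified laws respectively. Hence $\|S-S^\circ\|_d\to0$ in probability. ∎

Couple the two laws so that they agree with probability $1-o(1)$. Conditional expectations given $\mathcal G$ will refer to the modified law.

For a $\mathcal G$-measurable subspace $H$ of the space containing $a$, define
$$\omega=U^\top P_Ha,\quad \omega'=U^\top(I-P_H)a,\quad G=U^\top U,\quad \Gamma=U^\top P_HU,$$
$$\bar t=\mathbb E[t\mid\mathcal G,y,P_Ha]=\mathbb E[t\mid\mathcal G,y,\omega].$$
The conditional law of $(t,y,\omega,\omega')$ depends only on $\theta=(\lambda_J,G,\Gamma)$, with $\lambda_J$ omitted in the row case. Since $G$ converges in probability to a constant $G_\infty$, we may restrict $\theta$ to a fixed compact set.

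Let $L_\theta$ be the conditional density of the probe with respect to the reference law, and put
$$\psi_\theta=L_\theta\big(\mathbb E[t\mid\mathcal G,y,a]-\bar t\big),\qquad \mathfrak m(\theta)=\mathbb E[\bar t\bar t^\top\mid\mathcal G].$$
Under the reference law, write $\omega=\Gamma^{1/2}\xi$ and $\omega'=(G-\Gamma)^{1/2}\xi'$, where $(\xi,\xi')$ has the standard Gaussian law $\gamma$ on $\mathbb R^{2k}$. Then $L_\theta$ and $\psi_\theta$ are functions of $(y,\xi,\xi')$. By the definition of $\bar t$, the average of $\psi_\theta$ over $\xi'$ is zero.

**Lemma 4.** *The moments $\mathbb E[|t|^4\mid\mathcal G]$ are bounded. The maps $\theta\mapsto L_\theta,\psi_\theta$ are continuous into $L^1(\bar p\otimes\gamma)$, and $\mathfrak m$ is continuous. For each $\eta>0$, there is a bounded Lipschitz function $\tau$ with*
$$\mathbb E\big[|\bar t-\tau(\theta,y,\omega)|^2\mid\mathcal G\big]\le\eta\quad\text{for all }\theta.$$
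*In the row case with $G=I$, $\mathfrak m=\Psi(\Gamma)$. In the column case, $\mathfrak m=\lambda_J\Gamma(I+\lambda_J\Gamma)^{-1}$.*

*Proof.* The moment bound follows from Assumption 2 or from Gaussianity.

In the row case, Assumption 2 makes $z\mapsto p(\cdot\mid z)$ and $z\mapsto\nabla p(\cdot\mid z)$ continuous into $L^1(\nu)$, with polynomial growth. Thus $L_\theta=p/\bar p$ and $L_\theta t=\nabla p/\bar p$ are $L^1$-continuous. The ratio of their averages over $\xi'$ is $\bar t$, which is therefore continuous in measure.

In the column case, $L_\theta$ is a pointwise continuous family of densities, so it is $L^1$-continuous by Scheffé's lemma. Gaussian conditioning gives
$$\mathbb E[t\mid\mathcal G,a]=\sqrt{\lambda_J}(I+\lambda_JG)^{-1}(\omega+\omega'),\qquad \bar t=\sqrt{\lambda_J}(I+\lambda_J\Gamma)^{-1}\omega,$$
and hence the formula for $\mathfrak m$.

In both cases the conditional expectations of $t$ have bounded fourth moments. By Hölder's inequality, their first and second powers, multiplied by $L_\theta$, are uniformly integrable. This proves continuity of $\psi_\theta$ and $\mathfrak m$.

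For one value of $\theta$, approximate $\bar t$ in $L^2$ by a bounded Lipschitz $\tau_0(y,\omega)$. The error $\mathrm{tr}\,\mathfrak m-2\mathbb E[t\cdot\tau_0]+\mathbb E|\tau_0|^2$ is continuous in $\theta$. A finite Lipschitz partition of unity now gives $\tau$. ∎

The same $L^1$-continuity shows that $\mathcal E$ is continuous, also when the covariance of $z$ varies near $I$.

**Lemma 5.** *For each target $X$, there is a subspace algorithm $V^\circ$ that does not read the probe and satisfies $P_{V^\circ}X^\circ\approx\hat X$.*

*Proof.* Draw $n_1$ independent probes from the reference law. Run $V_\ell$ with each in place of the true probe, and let $V^\circ$ be the sum of the outputs.

For the analysis, accept each draw with probability $\min(L_\theta/K,1)$. The first accepted draw has density proportional to $\min(L_\theta,K)$. The densities $L_\theta$ are uniformly integrable by Lemma 4. Choosing $K$ and then $n_1$ large, independently of $d$, we find that one draw has the true conditional law up to arbitrarily small total variation. Since $V^\circ$ contains the output of that run, we can ensure
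$$\mathbb E\|P_{V^\circ}X\|_d^2\ge\mathbb E\|\hat X\|_d^2-1/\ell-o(1).$$
By (2) and Pythagoras, $P_{V^\circ}X\approx P_{V^\circ+V_\ell}X\approx\hat X$. ∎

## C Finding the Directions an Algorithm Uses

The following is a vector-valued form of the influence method of [17, 18].

**Lemma 6.** *Fix a compact set $\mathcal K\subset L^1(\bar p\otimes\gamma;\mathbb R^q)$ and $K,\varepsilon>0$. Let $F(y,a)$ be a possibly randomized vector-valued map with $|F|\le K$, where $a\in\mathbb R^{n'}$ and $n'\to\infty$. Polynomially many calls to $F$ produce a subspace $H_0$ of bounded dimension for which the following holds with probability $1-o(1)$.*

*For every $H\supset H_0$ and $U\in\mathbb R^{n'\times k}$, form $\omega,\omega'$ as above. Suppose $\psi(y,\omega,\omega')$ has zero average over $\omega'$ and, written in $(y,\xi,\xi')$, belongs to $\mathcal K$. Then*
$$|\mathbb E_{\rm ref}[\psi\cdot NF]|\le\varepsilon\|N\|\quad\text{for every matrix }N.$$

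*Proof.* We may replace $F$ by its average over its internal randomness. Let $\mathcal O_\rho$ be Gaussian smoothing in $a$, so that $\mathcal O_\rho F(y,a)=\mathbb E_gF(y,\rho a+\sqrt{1-\rho^2}\,g)$. Define $M$ by $v^\top Mv=\mathbb E|\partial_v\mathcal O_\rho F|^2$.

Put $c=\rho^2/(1-\rho^2)$. Gaussian integration by parts gives
$$M=c\,\mathbb E\big[\langle F(y,a'),F(y,a'')\rangle\,g'g''^\top\big],$$
where $a',a''$ are the two perturbations of $a$ by independent $g',g''$. Bessel's inequality gives $\mathrm{tr}\,M\le cK^2$.

Averaging $(n')^3$ independent samples and symmetrizing estimates $M$ with Frobenius error $o_{\mathbb P}(1)$. Let $H_0$ be spanned by the top $\lceil2cK^2/\eta\rceil$ eigenvectors of this estimate. With probability $1-o(1)$, we have $v^\top Mv\le\eta$ for every unit $v\perp H_0$.

Let $\Pi$ average over the directions in the range of $(I-P_H)U$. There are at most $k$ of them, and they are orthogonal to $H_0$. The Gaussian Poincaré inequality gives
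$$\mathbb E|\mathcal O_\rho F-\Pi\mathcal O_\rho F|^2\le k\eta.$$
Since $\Pi\psi=0$ and $\mathcal O_\rho$ is self-adjoint, for $\|N\|\le1$ and any $b>0$,
$$|\mathbb E[\psi\cdot NF]|\le K\|\psi-\mathcal O_\rho\psi\|_1+2K\,\mathbb E\big[|\psi|1_{|\psi|>b}\big]+b\sqrt{k\eta}.$$
By compactness of $\mathcal K$, the first two terms are uniformly small for $\rho$ near $1$ and $b$ large. Then choose $\eta$ small. ∎

## D The Fixed-Point Equation

Let $\hat t$ be row $J$ of $\hat T$. Its second moment is bounded uniformly in $d$ and $\ell$.

**Proposition 7.** *In either case, there is a subspace algorithm $H$ that does not read the probe, such that*
$$\Gamma\approx\hat U^\top\hat U\qquad\text{and}\qquad\mathbb E|\hat t-\bar t|^2\approx0.$$

*Proof.* Use Lemma 5 for the other target. Let $H$ contain $\Sigma^{1/2}V^\circ$ in the row case and $V^\circ$ in the column case. By (5), $P_HU\approx\hat U$, which gives the first claim. This remains true when we enlarge $H$ below.

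Both $\hat t$ and $\bar t$ come from orthogonal projections, so $\mathbb E[\hat t\cdot t]=\mathbb E|\hat t|^2$ and $\mathbb E[\bar t\cdot t]=\mathbb E|\bar t|^2$. Therefore
$$\mathbb E|\hat t-\bar t|^2=\mathbb E[\hat t\cdot(t-\bar t)]+\mathbb E[\bar t\cdot(t-\hat t)]+o(1).\tag{6}$$
Each product has one factor bounded in $L^2$ and one bounded in $L^4$. The products are thus uniformly integrable, so the coupling error and other events of small probability are negligible.

*The backward term.* Let $F(y,a)=\sqrt n\,P_{V_\ell}e_J$, where $V_\ell$ is the algorithm for $T$, run with probe $(y,a)$. For the actual probe, $\mathbb E|F|^2=\mathbb E\dim V_\ell$, which is bounded for fixed $\ell$. Hence
$$\hat t=T^\top F/\sqrt n=NF+o_{\mathbb P}(1),\qquad N=(T^\circ)^\top/\sqrt n.$$
The matrix $N$ is $\mathcal G$-measurable and has bounded norm with probability $1-o(1)$.

Put $F^K=F\min(1,K/|F|)$. For large $K$, replacing $\hat t$ by $NF^K$ changes the first term of (6) by at most $1/\ell+o(1)$. This holds whatever $H$ is, because $\mathbb E|\bar t|^4\le\mathbb E|t|^4$. Now
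$$\mathbb E[(t-\bar t)\cdot NF^K\mid\mathcal G]=\mathbb E_{\rm ref}[\psi_\theta\cdot NF^K].$$
Apply Lemma 6 to $F^K$, with $\mathcal K=\{\psi_\theta\}$ and $\varepsilon=1/\ell$, and add the resulting $H_0$ to $H$. This uses only calls to $V_\ell$ with artificial probes. The first term of (6) is then $\approx0$.

*The forward term.* Fix $\eta$ and take $\tau$ from Lemma 4. It suffices to prove
$$\mathbb E[\tau(\theta,y,\omega)\cdot(t-\hat t)]\approx0,\tag{7}$$
since the second term of (6) differs from this by $O(\sqrt\eta)$ and $\eta$ is arbitrary.

For fixed $\ell$, the variable $|P_Ha|$ is tight, because $H$ has bounded dimension and the $L_\theta$ are uniformly integrable. Apply (3) at a much higher level $\ell'$, chosen after $H$. We can ensure
$$\|P_H(U-\hat U_{\ell'})\|_F\,|P_Ha|\approx0.$$
The columns of $\hat U_{\ell'}$ lie in the output of a subspace algorithm. With $O$ an orthonormal basis of that output, $\hat U_{\ell'}=OM_0$. The matrix $M_0$ has boundedly many entries and, with probability $1-o(1)$, bounded norm.

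Construct the subspace $H_i$ for every index $i\in[n]$, and let $(y_i,a^{(i)})$ be the corresponding probe. For each $M$ in a fine finite net, compute the matrix $Z(M)$ with rows
$$Z_i(M)=\tau\big((\lambda_i,G_\infty,M^\top M),\ y_i,\ M^\top O^\top P_{H_i}a^{(i)}\big).$$
The span of all columns of all the $Z(M)$ is the output of a subspace algorithm.

Let $M$ be the net point nearest to $M_0$. If the net is fine enough, then $M^\top M\approx\Gamma$ and $M^\top O^\top P_Ha\approx\omega$. Thus $Z_J(M)\approx\tau(\theta,y,\omega)$. On the other hand, (3) gives
$$\big|\mathbb E[Z_J(M)\cdot(t-\hat t)]\big|=\frac1n\big|\mathbb E\langle Z(M),T-\hat T\rangle\big|\le\frac{C\|\tau\|_\infty}{\sqrt\ell}+o(1).$$
This proves (7). ∎

**Proposition 8.** *Put $R^{(\ell)}=\hat S^\top\hat S/d$. For every deterministic $N$ of bounded norm,*
$$\frac1d\hat W^\top N\hat W\approx\frac1d\sum_jN_{jj}\,\lambda_jR^{(\ell)}(I+\lambda_jR^{(\ell)})^{-1}.\tag{8}$$
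*Moreover, $R^{(\ell)}\approx h(R^{(\ell)})$.*

*Proof.* Work first in the column case, and put
$$\zeta_J=\hat t\,(NW)_J^\top-N_{JJ}\lambda_JR^{(\ell)}(I+\lambda_JR^{(\ell)})^{-1}.$$
Let $Z$ be the average of $\zeta_J$ over $J$. By (4), it suffices to show $Z\approx0$.

The vector $(NW)_J-N_{JJ}t$ is $\mathcal G$-measurable, and $\mathbb E[\bar t\mid\mathcal G]=0$. Hence
$$\mathbb E[\bar t\,(NW)_J^\top\mid\mathcal G]=N_{JJ}\,\mathfrak m(\theta).$$
Proposition 7 gives $\Gamma\approx R^{(\ell)}$ and allows us to replace $\hat t$ by $\bar t$. It follows that $\mathbb E\langle Y,\zeta_J\rangle\approx0$ for every uniformly bounded $\mathcal G$-measurable $Y$.

By Lemma 5, $Z\approx Z^\circ$ for a $\mathcal G$-measurable $Z^\circ$. The $\zeta_J$ are uniformly integrable. With $\chi(Z)=Z/(1+\|Z\|_F)$, we obtain
$$\mathbb E\langle\chi(Z),Z\rangle=\mathbb E\langle\chi(Z),\zeta_J\rangle\approx\mathbb E\langle\chi(Z^\circ),\zeta_J\rangle\approx0.$$
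So $Z\approx0$, which proves (8).

In the row case, (8) with $N=\Sigma$ gives $\Gamma\approx Q_\Sigma(R^{(\ell)})$, while $G\to I$. Repeat the argument with $\zeta_J=\hat t\,t^\top-\Psi(Q_\Sigma(R^{(\ell)}))$. It yields $\hat S^\top\hat S/m\approx\Psi(Q_\Sigma(R^{(\ell)}))$, which is the second claim. ∎

## E Proof of Theorem 1

By (2), $\limsup_d\mathbb E\|\hat S_{\ell'}-\hat S_\ell\|_d^2\le1/\ell$ for $\ell'\ge\ell$. Let $\ell(d)\to\infty$ sufficiently slowly, and let $R$ be a point of $\mathcal F$ nearest to $R^{(\ell(d))}$. Proposition 8 and compactness give $R\approx R^{(\ell)}$. Pass to a subsequence on which $R$ converges in law. By (8), every shift satisfies
$$\hat W^\top\Sigma^*\hat W/d\approx Q_{\Sigma^*}(R).\tag{9}$$
In this appendix, $V_\ell$ denotes the subspace algorithm for $W$.

**Part (a).** Write the test input as $x=(\Sigma^*)^{1/2}a$, and put $U=(\Sigma^*)^{1/2}W/\sqrt d$. Then
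$$\mathrm{Err}_{\Sigma^*}(f)=\mathbb E_{\rm ref}[LF],\qquad L=\frac{p(y\mid U^\top a)}{\bar p(y)},\qquad F=\mathcal L(f(x),y).$$
By Lemma 4, the functions $L-\mathbb E_{\rm ref}[L\mid y,\omega]$ form a compact family. Apply Lemma 6 with this family and $\varepsilon=1/\ell$, and set $H=H_0+(\Sigma^*)^{1/2}V_\ell$.

Up to an error $1/\ell$, we may then replace $L$ by $\mathbb E_{\rm ref}[L\mid y,\omega]$. Under the resulting law, $y$ depends on $a$ only through $\omega$. The expected loss is therefore at least the Bayes risk of predicting $y$ from $\omega$.

By (5) and (9), $U^\top P_HU\approx Q_{\Sigma^*}(R)$, and $U^\top U\to I$. This Bayes risk is thus $\approx\mathcal E(Q_{\Sigma^*}(R))$. Neither side of the claimed inequality depends on $\ell$, so (a) follows.

**Parts (b) and (c).** Let $O$ be an orthonormal basis of $V_\ell$, and put $b=O^\top x$. For $\Lambda\in\{\Sigma,\Sigma^*\}$ and a fresh $x\sim\mathcal N(0,\Lambda)$, the covariance of $b$ is $K_\Lambda=O^\top\Lambda O$. Also
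$$\mathbb E[z\mid b]=M_\Lambda^\top b,\qquad M_\Lambda=K_\Lambda^{-1}O^\top\Lambda W/\sqrt d.$$
By (3),
$$M_\Lambda-O^\top W/\sqrt d=K_\Lambda^{-1}O^\top\Lambda(W-\hat W)/\sqrt d\approx0.$$
Hence $M_\Sigma\approx M_{\Sigma^*}$. By (9), the Bayes risk of predicting the shifted label from $b$ is $\approx\mathcal E(Q_{\Sigma^*}(R))$. It remains to learn this readout from unshifted samples.

Fix a fine finite net of predictions. For each $\hat y$ in the net, expand in $L^2(\mathcal N(0,I_k))$:
$$\mathbb E[\mathcal L(\hat y,y)\mid z]=\sum_{q\ge0}\langle c_q,\,{:}z^{\otimes q}{:}\rangle.$$
The colons denote the Hermite (Wick) power of a Gaussian vector with respect to its own covariance. Wick powers satisfy $\mathbb E[{:}z^{\otimes q}{:}\mid b]={:}(M_\Lambda^\top b)^{\otimes q}{:}$. The covariance of $z$ tends to $I$ under both distributions, so, in $L^2$ under either one,
$$\mathbb E[\mathcal L(\hat y,y)\mid b]=\sum_{q\ge0}\langle M_\Lambda^{\otimes q}c_q,\,{:}b^{\otimes q}{:}\rangle+o(1),$$
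where the series may be truncated at a fixed degree $D$ with an error controlled by the Hermite tail of the first expansion.

For $q\le D$, the tensors $M_\Sigma^{\otimes q}c_q$ are, up to $o(1)$, Hermite coefficients of a bounded function in bounded dimension. Estimate them by empirical averages over boundedly many unused reserve samples. At test time, insert the estimates into the truncated expansion, using Wick powers for $K_{\Sigma^*}$. Output the net point with the smallest estimated loss.

Using $M_\Sigma$ in place of $M_{\Sigma^*}$ changes the degree-$q$ term in $L^2$ by at most
$$\sqrt{q!}\,\|\Sigma^*\|^{q/2}\,\big|(M_\Sigma^{\otimes q}-M_{\Sigma^*}^{\otimes q})c_q\big|\approx0.$$
The excess risk over the best net point is at most twice the sum of the $L^1$ errors of the estimated losses. Choose, in order, the net, $D$, $\ell$ and the number of reserve samples. This proves (b) and (c). ∎

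## F Proofs of the Corollaries

*Proof of Corollary 1.* Let $\pi$ be the limiting law of $R$. Theorem 1 gives
$$E_{\Sigma^*}=\inf\big\{e:\ \pi\big(\mathcal E(Q_{\Sigma^*}(R))\le e\big)>\tfrac12\big\}.$$
This quantile belongs to the compact set $\mathcal E(Q_{\Sigma^*}(\mathcal F))$, which proves part 1.

For part 2, diagonalize $R$. An eigenvalue $\rho$ of $R$ gives the eigenvalue $\mathbb E_\mu[r\lambda\rho/(1+\lambda\rho)]$ of $Q_{\Sigma^*}(R)$. Both $\lambda\rho/(1+\lambda\rho)$ and $\mathbb E_{\mu_1}[r\mid\lambda]/\mathbb E_{\mu_2}[r\mid\lambda]$ are nondecreasing in $\lambda$. As in [1], Chebyshev's association inequality under the probability measure $r\,d\mu_2$ gives $Q_{\Sigma_1^*}(R)\succeq Q_{\Sigma_2^*}(R)$. Monotonicity of $\mathcal E$ finishes the argument.

For part 3, every map $\rho\mapsto\mathcal E(Q_{\Sigma^*}(\rho))$ is continuous and nonincreasing. So $R_0=\sup\{\rho:\pi(R\ge\rho)>1/2\}$ serves all shifts and losses. ∎

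*Proof of Corollary 2.* By Theorem 1(a) and monotonicity, $R>R_1$ with probability at least $c'-o(1)$. On that event $R\ge R_2$, and Theorem 1(b) gives the claim for $m$ samples.

Now apply Theorem 1 with $(1+\delta)m$ samples along a further subsequence, obtaining $R'$ and $\hat W'$. The earlier subspace algorithms remain available, since they can ignore the extra samples. By (3), $\hat W=P_{V_\ell}W\approx P_{V_\ell}\hat W'$. Comparing norms and using (8) with $N=I$ gives $R'\ge R-o_{\mathbb P}(1)$.

The equation $R'=(1+\delta)h(R')$ has no solution in a neighborhood of $[R_2,R_3]$, because $h(\rho)\ge\rho>0$ on that interval. Hence $R'>R_3$ with probability at least $c'-o(1)$, and Theorem 1(b) completes the proof. ∎
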